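# Sharp Estimation Rates for the Partial Credit Model with Many Response Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

The Partial Credit Model (PCM) describes scores in $\{0,\dots,K\}$ given by $n$ users to $m$ items. When each score is observed with probability $p$, Nguyen & Zhang (2024) estimate the item parameters with squared error $O(m/(np))$. Their theorem needs dense sampling, and their upper and lower bounds can differ by a factor exponential in $K$. We close this gap under much sparser sampling. Let $N_{ik}$ be the expected number of responses in category $k$ of item $i$. If $mp\ge1$ and every $N_{ik}\gtrsim\log(mK)$, a polynomial-time estimator has expected squared error

$$O\Big(\sum_{i,k}\frac1{N_{ik}}+\frac Km\sum_i\max_k\frac1{N_{ik}}\Big),$$

with a constant independent of $K$. The first term is a local minimax lower bound at every instance, even with known abilities, so the estimator is instance-optimal whenever $K\le m$. The second term cannot be dropped in general. For all $m$ and $K$, the optimal rate is $mK^2/(np)$ when categories are used evenly, and $me^{K\Delta}/(np)$ in the worst case when abilities and difficulties differ by at most $\Delta$.

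## 1. Introduction

Item Response Theory (IRT) explains test scores and ratings through latent traits of users and items. Its basic model for ordered responses is the PCM (Andrich, 1978; Masters, 1982). User $l$ has an ability $\theta_l^*$, item $i$ has $K$ steps with difficulties $\beta_i^{*(1)},\dots,\beta_i^{*(K)}$, and the score equals $k$ with probability

$$P_{li}(k)\ \propto\ \exp\Big(k\theta_l^*-\sum_{s=1}^k\beta_i^{*(s)}\Big),\qquad k=0,\dots,K.\tag{1}$$

The case $K=1$ is the Rasch model. We study the estimation of $\boldsymbol\beta^*$ when the abilities are fixed and unknown.

Nguyen & Zhang (2024, Theorem 4.1) gave the first finite-sample guarantee for this problem. Written out as in their Appendix A.5, the squared error of their spectral algorithm is $O(K\gamma^{-4}m/(np))$, where $\gamma\le K^{-2}$ is the smallest probability of a pair of scores. Their lower bound has order $Km/(np)$. These bounds match only if factors depending on $K$ are ignored, and such factors are very large even for a ten-point scale.

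**Our Contribution.** We determine how the error depends on $K$ and on the frequencies of the categories. The table compares the two guarantees.

| | Nguyen & Zhang (2024) | This paper |
|---|---|---|
| Responses per user | $mp\gtrsim\log n$ | $mp\ge1$ |
| Sample size | $np^2\gtrsim\gamma^{-3}\log m$ | $\min N_{ik}\gtrsim\log(mK)$ |
| Error, equally likely categories | $O(K^9m/(np))$ | $\asymp K^2m/(np)$ |
| Error, worst case | $O(Ke^{8K\Delta}m/(np))$ | $\asymp e^{K\Delta}m/(np)$ |
| Error at each instance, $K\le m$ | $O(K\gamma^{-4}m/(np))$ | $\asymp\sum_{i,k}1/N_{ik}$ |

The main obstacle has no counterpart for binary responses. Low and high categories can be used by almost disjoint groups of users, so distant steps must be linked through intermediate levels. Our key inequality (Lemma A.3) shows that the cost of these links does not accumulate with $K$.

**Related Works.** For the Rasch model, Yang & Ma (2024) introduced random pairing, which turns responses into independent Bradley–Terry–Luce (BTL) comparisons. They obtain entrywise error $O(\sqrt{\log n/(np)})$ when $mp\ge2$ and $np\gtrsim\log^3n$. Yang & Ma (2026) need only $np\gtrsim\log n$, with error $O(\sqrt{\log^3m/(np)})$. We use their pairing idea. Both results concern $K=1$, and we know of no sharp rate for growing $K$. Removing the ability by conditioning on two polytomous items is classical (Andrich & Luo, 2003).

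The link between BTL error and effective resistance is due to Hendrickx et al. (2020); see also Chen (2023) and Han et al. (2026). The first of these works needs many comparisons per edge, and the second needs an additional condition on electrical flows. The general bound of Yang & Ma (2026) uses the algebraic connectivity, which can lose a factor $K$ in squared error on our graphs. We prove the form that we need in Appendix A.4, where its ingredients are credited.

## 2. Model Description

Let $m\ge2$ and $K\ge1$. Each score $X_{li}$ is drawn from (1) and observed with probability $p$, all independently. For a fixed $\Delta>0$, let $\Theta(\Delta)$ be the set of parameters with $|\theta_l^*-\beta_i^{*(k)}|\le\Delta$ for all $l,i,k$. **The positive constants $c,C,C_0$, and those hidden in $\asymp$, depend only on $\Delta$.**

We call the elements of $V=[m]\times[K]$ *steps* and write $\beta_x=\beta_i^{(k)}$ for $x=(i,k)$. The parameters are identified only up to a common shift, so the loss is

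$$\mathrm{Err}(\boldsymbol\beta,\boldsymbol\beta^*)=\min_{\alpha\in\mathbb R}\|\boldsymbol\beta-\boldsymbol\beta^*-\alpha\mathbb 1_m\mathbb 1_K^\top\|_F^2 .$$

In the upper bounds we take $\sum_x\beta_x^*=0$. Nguyen & Zhang center the first level instead. By Cauchy–Schwarz, the squared Frobenius error under their convention lies between $\mathrm{Err}$ and $(K+1)\,\mathrm{Err}$. Our sharp rates refer to $\mathrm{Err}$.

For $0\le k\le K$, define

$$N_{ik}=p\sum_{l=1}^nP_{li}(k),\qquad \underline N_i=\min_{0\le k\le K}N_{ik},\qquad N_{\min}=\min_i\underline N_i,$$

$$S=\sum_{(i,k)\in V}\frac1{N_{ik}},\qquad T=\frac Km\sum_{i=1}^m\frac1{\underline N_i}.$$

## 3. Algorithm

The algorithm has two phases. The first builds a single comparison graph on all $mK$ steps. The second estimates each difference $\beta^*_x-\beta^*_y$ by counting orientations of this graph. There is no tuning parameter.

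> **Algorithm 1** Cross-Level Algorithm
>
> **Input:** The observed scores. **Output:** An estimate $\hat{\boldsymbol\beta}$.
>
> 1. For each user, order the observed items uniformly at random and split them into consecutive ordered pairs. Discard any leftover item.
> 2. For each pair $(i,j)$ of user $l$ with $X_{li}\ge1$ and $X_{lj}\le K-1$, draw an arrow from step $(i,X_{li})$ to step $(j,X_{lj}+1)$.
> 3. Let $D\in\mathbb Z^V$ be the vector of in-degrees and $G$ the underlying undirected multigraph. Let $Z(d)$ be the number of orientations of $G$ with in-degree vector $d$.
> 4. For $x,y\in V$, set $\hat\rho_{xy}=Z(D-e_x+e_y)/Z(D)$. Let $\hat\delta_{xy}$ be $\log\hat\rho_{xy}$ clipped to $[-\log n,\log n]$.
> 5. Return $\hat\beta_x=\frac1{mK}\sum_{y\in V}\hat\delta_{xy}$.

The counts can be approximated in polynomial time, as Mihail & Winkler (1996) observed for Eulerian orientations. Form the 0–1 incidence matrix with one row per edge and $d_x$ columns per step $x$. Its permanent is $Z(d)\prod_xd_x!$. Jerrum et al. (2004) approximate a nonnegative permanent to relative error $\eta$, with failure probability $\delta$, in time polynomial in the input size, $1/\eta$ and $\log(1/\delta)$. Taking $\eta=1/n$ and $\delta=e^{-n}$ preserves all our bounds (Appendix A.5).

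## 4. Analysis

We explain the three ideas behind the guarantee and then state it.

**From Scores to Comparisons.** By (1),

$$\frac{P_{li}(k)\,P_{lj}(k'-1)}{P_{li}(k-1)\,P_{lj}(k')}=\exp\big(\beta_j^{*(k')}-\beta_i^{*(k)}\big).\tag{2}$$

Thus every arrow is a BTL comparison between two steps, and the ability cancels.

Nguyen & Zhang use (2) with $k'=k$ to build their Markov chains, and with $k'=1$ to align the levels. Their chains therefore learn about a rare category only when one user gives two rare scores. For example, let $\boldsymbol\beta^*=0$, $\theta^*_l=-\Delta$ and $mp=1$. The expected number of transitions into a given item in their level-$K$ chain is at most $np\,e^{-(2K-1)\Delta}$. If $m=K\to\infty$ and $np\asymp e^{K\Delta}\log K$, that chain is reducible with probability tending to one. Algorithm 1 compares a rare step with whichever step the other score reveals.

**The Pairwise Estimate.** Given $G$, the probability that $D=d$ is proportional to $Z(d)e^{\langle\boldsymbol\beta^*,d\rangle}$. In such a family, a ratio of neighboring coefficients is the classical estimate of $e^{\beta_x^*-\beta_y^*}$ (Roy & Mitra, 1957). Its error is controlled by the effective resistance between $x$ and $y$ (Lemma A.5).

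**Linking Distant Levels.** Let $\mu_k$ be the distribution of the users who score $k$ on a given item. Then $\mu_{k+1}$ is $\mu_k$ reweighted by $e^{\theta^*}$. Consequently the product of the factors $1+\chi^2(\mu_{k+1}\|\mu_k)$ telescopes, and it is at most $e^{2\Delta}$ for every $K$. We deduce that any two steps are within resistance $O(1/N_{\min})$, however many levels separate them.

**The Final Estimate.** Together these facts give the main result.

**Theorem 4.1.** *Suppose that $(\theta^*,\boldsymbol\beta^*)\in\Theta(\Delta)$, $mp\ge1$ and $N_{\min}\ge C_0\log(mK)$, with $C_0$ sufficiently large. Then Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Err}(\hat{\boldsymbol\beta},\boldsymbol\beta^*)\le C\min\Big\{S+T,\ \frac{me^{K\Delta}}{np}\Big\}.$$

*Moreover, with probability at least $1-(mK)^{-10}$,*

$$\max_{x\in V}|\hat\beta_x-\beta_x^*|\le C\sqrt{\frac{\log(mK)}{N_{\min}}}.$$

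The term $S$ is unavoidable in a small neighborhood of every instance.

**Theorem 4.2.** *Fix any $(\theta^*,\boldsymbol\beta^0)$ with $N_{\min}\ge1$, and compute $N_{ik}$ and $S$ at this point. Let*

$$\mathcal B=\Big\{\boldsymbol\beta:\ \Big|\sum_{s\le k}\big(\beta_i^{(s)}-\beta_i^{0(s)}\big)\Big|\le N_{ik}^{-1/2}\ \text{ for all }(i,k)\in V\Big\}.$$

*Every estimator $\boldsymbol\beta'$, even one that knows $\theta^*$, satisfies $\sup_{\boldsymbol\beta^*\in\mathcal B}\mathbb E\,\mathrm{Err}(\boldsymbol\beta',\boldsymbol\beta^*)\ge S/384$.*

**Corollary 4.3.** *Let $mp\ge1$ and let $C_0$ be sufficiently large. In (i) and (ii), assume that $(\theta^*,\boldsymbol\beta^0)\in\Theta(\Delta)$ and $N_{\min}\ge C_0\log(mK)$.*

*(i) If $K\le m$, the minimax risk over $\mathcal B$ is $\asymp S$.*

*(ii) If $N_{\min}\ge b\,np/K$ for some $b>0$, this risk lies between $mK^2/(384\,np)$ and $CmK^2/(b\,np)$.*

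*(iii) If $np\ge C_0e^{K\Delta}\log(mK)$, the minimax risk over $\Theta(\Delta)$ is $\asymp me^{K\Delta}/(np)$.*

*Algorithm 1 attains all three upper bounds. Parts (ii) and (iii) require no relation between $m$ and $K$.*

**The Cost of Linking.** When $K\gg m$, the second term of Theorem 4.1 can be the true error.

**Theorem 4.4.** *Let $n$ and $K$ be even, and suppose that $M:=np\,e^{-K/2}\ge1$. There are two instances in $\Theta(2)$, both with $N_{\min}\asymp M$, $S\asymp m/M$ and $T\asymp K/M$, such that every estimator has risk at least $cK/M$ at one of them.*

## 5. Algorithmic Extension

The squared-error bound of Theorem 4.1 holds in expectation, and approximating permanents is slow. If a polynomial loss in $K$ is acceptable, the second phase can be replaced by a convex program. Let $\check{\boldsymbol\beta}$ maximize the BTL likelihood of the arrows over $\{\max_x|\beta_x|\le2\Delta\}$.

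**Proposition 5.1.** *Suppose that $(\theta^*,\boldsymbol\beta^*)\in\Theta(\Delta)$ and $mp\ge1$. With probability at least $1-e^{-10mK}-mKe^{-cN_{\min}}$, we have $\mathrm{Err}(\check{\boldsymbol\beta},\boldsymbol\beta^*)\le CmK^2/N_{\min}$.*

For fixed $K$, this gives the high-probability rate of Nguyen & Zhang as soon as $mp\ge1$ and $np\gtrsim\log m$.

## 6. Conclusion

When there are at least as many items as steps per item, the optimal error in the PCM is, up to a constant, the sum of the reciprocal category counts. In that regime, not knowing the abilities costs only a constant factor, even with one response per user on average. For $K\gg m$ we have determined the balanced and worst-case rates. The rate at a general instance then lies between $S$ and $S+T$ and remains open. We have not optimized the dependence of the constants on $\Delta$.

## A. Proof

### A.1. Preliminaries

The ratio $P_{li}(k)/P_{li}(k-1)$ lies in $[e^{-\Delta},e^\Delta]$. Hence, for $0\le h,k\le K$,

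$$N_{ih}\le e^{\Delta|h-k|}N_{ik},\qquad np=\sum_hN_{ih}\le Ce^{\Delta\max(k,K-k)}N_{ik}.\tag{3}$$

We use two standard tools.

*Networks* (Lyons & Peres, 2016, Chapter 2). Consider a finite connected network with symmetric conductances $\omega_{ab}$, and put $\omega_a=\sum_b\omega_{ab}$. The effective resistance is

$$R_{xy}=\sup_{v\text{ nonconstant}}\frac{(v_x-v_y)^2}{\sum_{\{a,b\}}\omega_{ab}(v_a-v_b)^2}.\tag{4}$$

The walk with transition probabilities $\omega_{ab}/\omega_a$, started at $a\notin B$, reaches the set $B$ before returning with probability $1/(\omega_aR_{aB})$. Here $R_{aB}$ is the resistance between $a$ and $B$, and $R_{aB}\le R_{ab}$ for $b\in B$. In a multigraph, each edge has conductance one.

*Matrix Chernoff bound* (Tropp, 2012, Theorem 1.1). Suppose that independent positive semidefinite $d\times d$ matrices have norm at most $r$, and that their means sum to $I$. Then their sum is $\succeq I/2$ with probability at least $1-de^{-1/(8r)}$.

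The next lemma is a standard consequence of the theory of stable polynomials.

**Lemma A.1.** *Orient the edges of a multigraph independently, with arbitrary probabilities, and let $f$ be the mass function of the in-degree vector. For all $d$ and $a\ne b$, the sequence $j\mapsto f(d+j(e_a-e_b))$ is log-concave and has no internal zeros.*

*Proof.* Assume that the sequence is not identically zero. The generating polynomial of $f$ is a product of linear forms with nonnegative coefficients. It is therefore homogeneous and stable, meaning that it does not vanish when all variables lie in the open upper half-plane. Differentiation and substitution of a real value either preserve stability or give zero (Wagner, 2011, Lemma 2.4). Use them to extract the coefficient of $\prod_{x\ne a,b}z_x^{d_x}$, and then set $z_b=1$. The result is a real-rooted polynomial in $z_a$ whose nonnegative coefficients form the given sequence. Such a sequence has no internal zeros, and it is log-concave by Newton's inequalities. □

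### A.2. Overview of Upper Bound Proofs

The following lemma separates the randomness of the graph from that of its orientation. Section A.3 then bounds the resistances of the graph. Section A.4 bounds the error on a fixed graph, and Section A.5 combines the two.

**Lemma A.2.** *Given $G$, the edges are oriented independently. An edge $\{x,y\}$ points to $x$ with probability $e^{\beta_x^*}/(e^{\beta_x^*}+e^{\beta_y^*})$.*

*Proof.* Condition on the observation pattern and on the unordered pairs. Distinct pairs use distinct scores, and their internal orders are independent fair coins. Their outcomes are therefore independent. A pair $\{i,j\}$ of user $l$ gives the arrow $(i,k)\to(j,k')$ with probability $\frac12P_{li}(k)P_{lj}(k'-1)$. It gives the reverse arrow with probability $\frac12P_{li}(k-1)P_{lj}(k')$. Now condition also on the undirected edge, if any, produced by each pair, and apply (2). □

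### A.3. Guarantee for the Comparison Graph

Write the Laplacian of $G$ as $L=\sum_lL_l$, where $L_l$ comes from user $l$. Let $\bar L=\mathbb EL$, and for $x=(i,k)$ put

$$r_x=\min\Big\{\frac1{N_{ik}}+\frac1{m^2}\sum_{j=1}^m\frac1{\underline N_j},\ \ \frac{e^{\Delta\max(k,K-k)}}{np}\Big\}.$$

**Lemma A.3.** *Suppose that $mp\ge1$. For every $v\in\mathbb R^V$ there is an $\alpha\in\mathbb R$ such that*

$$\sum_i\underline N_i\max_k(v_{ik}-\alpha)^2\le C\,v^\top\bar Lv,\tag{5}$$

$$(v_x-\alpha)^2\le C\,r_x\,v^\top\bar Lv\quad\text{for all }x\in V.\tag{6}$$

*Proof.* **Separating the items.** Let $B\sim\mathrm{Bin}(m,p)$. A user pairs two given items with probability $\varrho=\mathbb E\lfloor B/2\rfloor/\binom m2$. We have $\lfloor B/2\rfloor\ge\frac B3\mathbb I\{B\ge2\}$ and

$$\mathbb E\big[B\,\mathbb I\{B\ge2\}\big]=mp\big(1-(1-p)^{m-1}\big)\ge mp\,(1-e^{-1/2})\ge mp/3 .$$

Hence $\varrho\ge2p/(9(m-1))$.

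Set $v_{i0}=v_{i1}$. Let $W_{li}$ be independent variables taking the value $v_{ik}$ with probability $P_{li}(k)$, for $0\le k\le K$. A pair $\{i,j\}$ produces the edge $\{(i,k),(j,k')\}$ with probability at least $e^{-\Delta}P_{li}(k)P_{lj}(k')$. Also $P_{li}(0)\le e^\Delta P_{li}(1)$. Therefore

$$v^\top\bar Lv\ge\frac{cp}{m-1}\sum_l\sum_{i<j}\mathbb E(W_{li}-W_{lj})^2 .$$

Put $u_l=\frac1m\sum_i\mathbb EW_{li}$. The inner sum equals $(m-1)\sum_i\mathrm{Var}(W_{li})+m\sum_i(\mathbb EW_{li}-u_l)^2$. It follows that

$$\sum_i\mathcal E_i\le C\,v^\top\bar Lv,\qquad\text{where}\quad\mathcal E_i:=p\sum_l\sum_{k=0}^KP_{li}(k)(v_{ik}-u_l)^2.\tag{7}$$

We take $\alpha=\frac1n\sum_lu_l$.

**Linking the levels of one item.** Fix $i$ and define a distribution on users by $\mu_k(l)=pP_{li}(k)/N_{ik}$. Let $\bar u_k$ and $s_k^2$ be the mean and variance of $u_l$ under $\mu_k$. Then

$$\mathcal E_i=\sum_{k=0}^KN_{ik}\big[(v_{ik}-\bar u_k)^2+s_k^2\big],\qquad\alpha=\sum_{k=0}^K\frac{N_{ik}}{np}\,\bar u_k.\tag{8}$$

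Let $a_k=\sum_l\mu_k(l)e^{\theta_l^*}$. By (1), $\mu_{k+1}(l)=\mu_k(l)e^{\theta_l^*}/a_k$. This has two consequences:

$$\bar u_{k+1}-\bar u_k=\mathrm{Cov}_{\mu_k}\big(u,\,e^{\theta^*}/a_k\big),\qquad\chi_k^2:=\mathrm{Var}_{\mu_k}\big(e^{\theta^*}/a_k\big)=\frac{a_{k+1}}{a_k}-1 .$$

The first gives $|\bar u_{k+1}-\bar u_k|\le s_k\chi_k$. Since the abilities lie in an interval of length $2\Delta$, the second gives

$$\sum_{k=0}^{K-1}\chi_k^2\le\prod_{k=0}^{K-1}(1+\chi_k^2)=\frac{a_K}{a_0}\le e^{2\Delta}.$$

Let $N_i[k,k']$ be the minimum of $N_{ih}$ over $h$ between $k$ and $k'$, inclusive. By Cauchy–Schwarz and (8), $(\bar u_k-\bar u_{k'})^2\le e^{2\Delta}\mathcal E_i/N_i[k,k']$. Also $(v_{ik}-\bar u_k)^2\le\mathcal E_i/N_{ik}$. The formula for $\alpha$ in (8) and Jensen's inequality now yield

$$(v_{ik}-\alpha)^2\le C\,\mathcal E_i\sum_{k'=0}^K\frac{N_{ik'}}{np}\cdot\frac1{N_i[k,k']}.\tag{9}$$

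**Putting the bounds together.** The sum in (9) is at most $1/\underline N_i$. With (7), this proves (5). By (3), the same sum is at most

$$\frac1{np}\sum_{k'}e^{\Delta|k-k'|}\le\frac{Ce^{\Delta\max(k,K-k)}}{np},$$

which proves (6) for the second term in $r_x$.

For the first term, the definition of $u_l$, Cauchy–Schwarz and (5) give

$$|\bar u_k-\alpha|\le\max_l|u_l-\alpha|\le\frac1m\sum_j\max_h|v_{jh}-\alpha|\le\frac Cm\Big(\sum_j\frac1{\underline N_j}\Big)^{1/2}(v^\top\bar Lv)^{1/2}.$$

Combining this with $(v_{ik}-\bar u_k)^2\le\mathcal E_i/N_{ik}$ and (7) finishes the proof. □

**Lemma A.4.** *Suppose that $mp\ge1$. The event $\mathcal A=\{L\succeq\bar L/2\}$ has probability at least $1-mKe^{-cN_{\min}}$. On this event $G$ is connected, and for all $x,y,v$,*

$$R_{xy}\le C\min\Big\{r_x+r_y,\frac1{N_{\min}}\Big\},\qquad\min_\alpha\sum_x(v_x-\alpha)^2\le\frac{CK}{N_{\min}}\,v^\top Lv.$$

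*Proof.* By (5), the kernel of $\bar L$ consists of the constant vectors. A user places each item in at most one pair, so (5) also gives

$$v^\top L_lv\le2\sum_i\max_k(v_{ik}-\alpha)^2\le\frac{C}{N_{\min}}\,v^\top\bar Lv .$$

Apply the matrix Chernoff bound to the independent matrices $\bar L^{-1/2}L_l\bar L^{-1/2}$, acting on the orthogonal complement of the constants. This bounds the probability of $\mathcal A$. The remaining claims follow from (4), (5) and (6). □

### A.4. Guarantee for the Pairwise Estimate

In this section $G$ is a fixed connected multigraph on $V$, oriented as in Lemma A.2. Put $\kappa=e^{2\Delta}$ and $A=64\kappa^2$. Let $\pi_a\propto e^{\beta_a^*}$ be scaled so that $1/\kappa\le\pi_a\le1$. The multiplicative error of $\hat\rho_{xy}$ is $\Lambda_{xy}=\hat\rho_{xy}\pi_y/\pi_x$.

**Lemma A.5.** *Suppose that $\bar R\ge\max_{a,b}R_{ab}$ and $\bar R\log|V|\le1/(16A)$. For $x\ne y$ and $0<u\le1$,*

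$$\mathbb E\min\{1,\log^2\Lambda_{xy}\}\le CR_{xy}+Ce^{-c/\bar R},\qquad\Pr(|\log\Lambda_{xy}|\ge u)\le Ce^{-cu^2/\bar R}.$$

The proof needs some notation and two lemmas. Fix $x\neq y$ and an integer $t\ge0$. Put $w=e_x-e_y$, and let $\xi\sim\mathrm{Bin}(t,1/2)$ be independent of everything else. Any multigraph $H$ on $V$ can be oriented by the same BTL rule. Let $f_H$ be the mass function of its in-degree vector $D_H$, and let $g_H$ be that of $D_H+\xi w$. With the convention $0/0=0$, define

$$\phi_H=\frac{f_H}{g_H}\le2^t,\qquad\Phi(H)=\sum_d\frac{f_H(d)^2}{g_H(d)}=\mathbb E\,\phi_H(D_H)=\mathbb E\,\phi_H(D_H+\xi w)^2 .$$

Since $f_G(d)\propto Z(d)\prod_a\pi_a^{d_a}$, we have $\Lambda_{xy}=f_G(D-w)/f_G(D)$. In particular $\mathbb E\Lambda_{xy}\le1$. Lemma A.1 gives $\Lambda_{xy}\Lambda_{yx}\le1$, and also $f_G(D-sw)/f_G(D)\le\Lambda_{xy}^s$ for integers $s\ge0$. Averaging the latter over $s=\xi$ shows that $1/\phi_G(D)\le((1+\Lambda_{xy})/2)^t$. Hence

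$$\mathbb E\Big(\frac2{1+\Lambda_{xy}}\Big)^t\le\Phi(G).\tag{10}$$

Let $\tilde G$ be obtained by replacing each edge of $G$ with an independent $\mathrm{Poisson}(\epsilon)$ number of copies, where $\epsilon=1/(8\kappa)$. We compare $G$ with $\tilde G$ one edge at a time, in the spirit of information percolation (Polyanskiy & Wu, 2020).

**Lemma A.6.** $\Phi(G)\le\mathbb E\,\Phi(\tilde G)$.

*Proof.* Let $H_s$ be a multigraph $H$ together with $s$ extra copies of an edge $\{a,b\}$. Put $r=\pi_a/(\pi_a+\pi_b)$ and $z=e_a-e_b$. Take independent $U\sim g_H$ and $B_s\sim\mathrm{Bin}(s,r)$. Up to a common translation, $f_{H_s}$ and $g_{H_s}$ are the convolutions of $f_H$ and $g_H$ with the law of $B_sz$. Therefore $\Phi(H_s)=\mathbb E\big[\mathbb E[\phi_H(U)\mid U+B_sz]^2\big]$, and

$$\Phi(H)-\Phi(H_s)=\mathbb E\,\mathrm{Var}\big(\phi_H(U)\mid U+B_sz\big).$$

Split the right side over the lines $d+\mathbb Zz$. On one line, write $g_j=g_H(d+jz)$, $\phi_j=\phi_H(d+jz)$ and $p_{jh}=g_j\Pr(B_s=h-j)$. The contribution of this line is

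$$Q_s=\sum_h\sum_{j<j'}\frac{p_{jh}\,p_{j'h}}{\sum_ip_{ih}}(\phi_j-\phi_{j'})^2 .$$

Let $\mathcal D=\sum_j\min(g_j,g_{j+1})(\phi_{j+1}-\phi_j)^2$. For $s=1$,

$$Q_1=\sum_j\frac{r(1-r)g_jg_{j+1}}{rg_j+(1-r)g_{j+1}}(\phi_{j+1}-\phi_j)^2\ge r(1-r)\,\mathcal D .$$

For general $s$, only pairs with $j'-j\le s$ contribute. The weight of such a pair is at most $\sum_h\min(p_{jh},p_{j'h})\le\min(g_j,g_{j'})$.

Up to translation, $g_H$ is the in-degree law of $H$ with $t$ extra fair edges between $x$ and $y$. Lemma A.1 thus gives $g_i\ge\min(g_j,g_{j'})$ for $j\le i\le j'$. Using $(\phi_j-\phi_{j'})^2\le(j'-j)\sum_{i=j}^{j'-1}(\phi_{i+1}-\phi_i)^2$, we obtain

$$Q_s\le(1^2+\dots+s^2)\,\mathcal D\le s^3\mathcal D .$$

If $s\sim\mathrm{Poisson}(\epsilon)$, then $\mathbb Es^3=\epsilon+3\epsilon^2+\epsilon^3\le1/(4\kappa)\le r(1-r)$. Hence $\mathbb EQ_s\le Q_1$ on every line, and so $\mathbb E\Phi(H_s)\ge\Phi(H_1)$. Apply this to the edges of $G$ in turn, conditioning on the earlier replacements. □

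To analyze $\tilde G$, we let random walks read its arrows from stacks, as in Wilson (1996).

**Lemma A.7.** *If $t\le1/(4AR_{xy})$, then $\mathbb E\,\Phi(\tilde G)\le e^{5At^2R_{xy}}+2^{t+1}|V|\,e^{-1/(8A\bar R)}$.*

*Proof.* Let $M_{ab}$ be the multiplicity of $\{a,b\}$ in $G$. In $\tilde G$, the numbers of arrows $a\to b$ are independent Poisson variables with means $q_{ab}=\epsilon M_{ab}\pi_b/(\pi_a+\pi_b)$. Realize these arrows as the points in $[0,1]$ of independent Poisson processes $\Pi_{ab}$ on $[0,\infty)$ with rates $q_{ab}$.

The conductances $\omega_{ab}=\pi_aq_{ab}$ are symmetric and at least $M_{ab}/(16\kappa^2)$. By (4), their resistances satisfy $4\tilde R_{ab}\le AR_{ab}$.

**Building paths.** For $a\in\{x,y\}$ put $\ell_a=\pi_a/4$. Every point of $\Pi_{ab}$ in $[0,\ell_a]$ launches a walker from $a$ to $b$. Move the walkers one after another until each reaches $\{x,y\}$. At a vertex $a\notin\{x,y\}$, a walker uses the earliest unused point among the processes $(\Pi_{ab})_b$ and moves to the corresponding $b$. For such a vertex, let $\ell_a$ be the time of the last point used, or zero if none is used.

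By memorylessness, applied at each move, the walkers follow independent random walks on the network $\omega$. Each visit to $a\notin\{x,y\}$ adds to $\ell_a$ an independent exponential variable of rate $\omega_a/\pi_a$. Given the paths and all the $\ell_a$, the shifted processes $\Pi_{ab}\big((\ell_a,\ell_a+\cdot\,]\big)$ are fresh independent Poisson processes.

The numbers of walkers following the different paths are thus independent Poisson variables. The path $(a_0,\dots,a_h)$ has mean

$$\frac14\cdot\frac{\omega_{a_0a_1}\cdots\omega_{a_{h-1}a_h}}{\omega_{a_1}\cdots\omega_{a_{h-1}}},$$

which is unchanged by reversal. Let $J_+$ count the walkers from $y$ to $x$, and $J_-$ those from $x$ to $y$. They are independent and Poisson with mean $\nu=1/(4\tilde R_{xy})\ge1/(AR_{xy})$. In particular $t\le\nu/4$.

**The paths lie in $\tilde G$.** Let $a\notin\{x,y\}$, and write $\tilde R_a$ for its resistance to $\{x,y\}$. By reversibility, the number of walkers that visit $a$ is Poisson with mean $1/(4\tilde R_a)$. Each makes a geometric number of visits with mean $\omega_a\tilde R_a$. It therefore contributes to $\ell_a/\pi_a$ an exponential variable with mean $\tilde R_a$. Hence

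$$\mathbb E\exp\Big(\frac{\ell_a}{2\pi_a\tilde R_a}\Big)=e^{1/(4\tilde R_a)},\qquad\Pr(\ell_a>1)\le e^{-1/(4\tilde R_a)}\le e^{-1/(A\bar R)} .$$

Let $\mathcal G=\{\max_a\ell_a\le1\}$ and $\mathcal H=\mathcal G\cap\{J_+\ge\nu/2\}$. Since $\Pr(J_+<\nu/2)\le e^{-\nu/8}$, we get $\Pr(\mathcal H^c)\le|V|e^{-1/(8A\bar R)}$.

**Reversing paths.** Let $\mathcal F$ record the $\ell_a$, the shifted processes, and the multiset of paths, with the directions of the paths joining $x$ and $y$ erased. Reversing such a path changes neither its Poisson mean nor its numbers of visits. So $J=J_++J_-$ is determined by $\mathcal F$, and $J_+\sim\mathrm{Bin}(J,1/2)$ given $\mathcal F$.

On $\mathcal G\in\mathcal F$, the arrows of $\tilde G$ are those of the paths together with the points in the intervals $(\ell_a,1]$. On this event, $\tilde G$ is therefore determined by $\mathcal F$. Its in-degree vector is $\tilde D=D_0+J_+w$, where $D_0$ is also determined by $\mathcal F$.

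Write $\phi=\phi_{\tilde G}$ and $\lambda_s=\binom J{J_+-s}\big/\binom J{J_+}$. Shifting the index of the binomial sum gives, on $\mathcal G$,

$$\mathbb E\big[\phi(\tilde D+sw)^2\mid\mathcal F\big]\ge\mathbb E\big[\phi(\tilde D)^2\lambda_s\mid\mathcal F\big].$$

On $\mathcal H$ we have $\lambda_\xi>0$ and $2\phi-\phi^2\lambda_\xi\le1/\lambda_\xi$. Since $\phi\le2^t$, it follows that

$$\mathbb E\,\Phi(\tilde G)=2\,\mathbb E\phi(\tilde D)-\mathbb E\phi(\tilde D+\xi w)^2\le\mathbb E\big[\lambda_\xi^{-1};\,J_+\ge\nu/2\big]+2^{t+1}\Pr(\mathcal H^c).$$

For $s\le\nu/4$ and $J_+\ge\nu/2$,

$$\lambda_s^{-1}=\prod_{i=1}^s\frac{J_-+i}{J_+-s+i}\le\Big(1+\frac{4s}\nu\Big)^s\prod_{i=1}^s\frac{J_-+i}{J_++i}.$$

Direct summation gives $\mathbb E\prod_{i=1}^s(J_++i)^{-1}\le\nu^{-s}$. Vandermonde's identity for falling factorials gives

$$\mathbb E\prod_{i=1}^s(J_-+i)=\sum_{i=0}^s\binom si\frac{s!}{(s-i)!}\,\nu^{s-i}\le(\nu+s)^s .$$

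By independence of $J_+$ and $J_-$, we conclude that $\mathbb E[\lambda_\xi^{-1};J_+\ge\nu/2]\le e^{5t^2/\nu}\le e^{5At^2R_{xy}}$. □

*Proof of Lemma A.5.* Write $\Lambda=\Lambda_{xy}$. The hypothesis implies $5A\bar R\le1$. For integers $0\le t\le1/(4A\bar R)$, inequality (10) and the last two lemmas give

$$\mathbb E\Big(\frac2{1+\Lambda}\Big)^t\le e^{5At^2R_{xy}}+2^{t+1}e^{-1/(16A\bar R)}.\tag{11}$$

Take $t=1$ and use $\mathbb E\Lambda\le1$. Then

$$\mathbb E\,\frac{(\Lambda-1)^2}{2(1+\Lambda)}=\mathbb E\Big[\frac2{1+\Lambda}-1+\frac{\Lambda-1}2\Big]\le10AR_{xy}+4e^{-1/(16A\bar R)} .$$

The first claim follows because $\min\{1,\log^2\Lambda\}\le C(\Lambda-1)^2/(1+\Lambda)$.

Next take $t=\lfloor u/(40A\bar R)\rfloor$. The last term of (11) is then at most $2$. If $\Lambda\le e^{-u}$, then $2/(1+\Lambda)\ge e^{u/2}/\cosh(u/2)\ge e^{u/4}$. Markov's inequality gives

$$\Pr(\Lambda\le e^{-u})\le3\exp\big(5At^2\bar R-tu/4\big)\le3e\cdot\exp\Big(-\frac{u^2}{320A\bar R}\Big).$$

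Finally, $\Lambda_{xy}\ge e^u$ implies $\Lambda_{yx}\le e^{-u}$, so the upper tail obeys the same bound. □

### A.5. Final Error Bound

*Proof of Theorem 4.1.* On $\mathcal A$, Lemmas A.2 and A.4 let us apply Lemma A.5 conditionally on $G$, with $\bar R=C/N_{\min}$. Its hypothesis holds once $C_0$ is large.

Put $\varepsilon_{xy}=\hat\delta_{xy}-(\beta_x^*-\beta_y^*)$. Since $n\ge N_{\min}$, a large $C_0$ also ensures $\log n\ge2\Delta$. The true difference then lies in the clipping interval, so $|\varepsilon_{xy}|\le\min\{|\log\Lambda_{xy}|,2\log n\}$. Splitting according to whether $\mathcal A\cap\{|\log\Lambda_{xy}|<1\}$ occurs, we find

$$\mathbb E\,\varepsilon_{xy}^2\le C(r_x+r_y)+CmK(\log n)^2e^{-cN_{\min}}.$$

We have $\hat\beta_x-\beta_x^*=\frac1{mK}\sum_y\varepsilon_{xy}$. By Jensen's inequality,

$$\mathbb E\,\mathrm{Err}(\hat{\boldsymbol\beta},\boldsymbol\beta^*)\le C\sum_xr_x+C(mK)^2(\log n)^2e^{-cN_{\min}}.\tag{12}$$

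The definition of $r_x$ gives $\sum_xr_x\le\min\{S+T,\ Cme^{K\Delta}/(np)\}$.

To bound the remainder, note that $mp\ge1$ and (3) imply $n\le m\cdot np\le Cme^{K\Delta}N_{\min}$. Hence $\log n\le CmKN_{\min}$. For large $C_0$, the last term of (12) is therefore at most $1/N_{\min}$. By (3), this is at most $C\min\{S,e^{K\Delta}/(np)\}$. This proves the first claim.

For the second claim, apply the tail bound of Lemma A.5 with $u=C_1\sqrt{\log(mK)/N_{\min}}$, and take a union bound over $x,y$ and $\mathcal A^c$. Choose $C_1$ large, and then $C_0\ge C_1^2$ large. The total failure probability is then at most $(mK)^{-10}$.

Finally, suppose that the counts are approximated as in Section 3. Outside an event of probability at most $(mK)^2e^{-n}$, each $\hat\delta_{xy}$ changes by $O(1/n)$. The exceptional event is absorbed as above, because $n\ge N_{\min}$. The changes are absorbed because $1/n\le N_{\min}^{-1/2}$ and $mK/n^2\le S\le Cme^{K\Delta}/(np)$. □

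### A.6. Proofs of Lower Bounds

*Proof of Theorem 4.2.* We use Assouad's method. Let $\mathcal I\subseteq V$ be any set on which $i+k$ has constant parity. For $x=(i,k)\in\mathcal I$, put $\delta_x=\frac12N_{ik}^{-1/2}$. Let $b_x=e_{(i,k)}-e_{(i,k+1)}$ if $k<K$, and $b_x=e_{(i,K)}$ otherwise. Define

$$\boldsymbol\beta^\sigma=\boldsymbol\beta^0-\sum_{x\in\mathcal I}\sigma_x\delta_xb_x\in\mathcal B,\qquad\sigma\in\{0,1\}^{\mathcal I}.$$

The vectors $b_x$ have disjoint supports. At most $\lceil m/2\rceil\le2m/3$ of them have a nonzero coordinate sum. Thus, for $h=\sum_xa_xb_x$,

$$\mathrm{Err}(h,0)=\|h\|^2-\frac{(\sum_yh_y)^2}{mK}\ge\frac13\sum_xa_x^2 .$$

Given an estimator $\boldsymbol\beta'$, let $\hat\sigma$ minimize $\mathrm{Err}(\boldsymbol\beta',\boldsymbol\beta^{\hat\sigma})$. The triangle inequality for $\sqrt{\mathrm{Err}}$ gives

$$\mathrm{Err}(\boldsymbol\beta',\boldsymbol\beta^\sigma)\ge\frac1{12}\sum_{x\in\mathcal I}\delta_x^2\,\mathbb I\{\hat\sigma_x\ne\sigma_x\}.$$

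Switching $\sigma_x$ from $0$ to $1$ tilts the law of each $X_{li}$ by $\exp(\delta_x\mathbb I\{X_{li}=k\})$. Along this tilt, the weight of category $k$ is at most $e^{1/2}$ times its value at $\boldsymbol\beta^0$, and the normalizer is at least its value at $\boldsymbol\beta^0$. So the variance of the indicator stays below $2P_{li}(k)$, with $P_{li}(k)$ computed at $\boldsymbol\beta^0$.

The KL divergence of a tilt is at most $\delta_x^2/2$ times the largest variance along it. Summing over users, the divergence between the two data distributions is at most $\delta_x^2N_{ik}=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. For uniform $\sigma$ we therefore have $\Pr(\hat\sigma_x\ne\sigma_x)\ge1/4$, and

$$\max_\sigma\mathbb E\,\mathrm{Err}(\boldsymbol\beta',\boldsymbol\beta^\sigma)\ge\frac1{192}\sum_{(i,k)\in\mathcal I}\frac1{N_{ik}}.\tag{13}$$

One of the two parity classes carries at least half of $S$, which proves the theorem. □

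*Proof of Corollary 4.3.* Throughout $\mathcal B$, the parameters lie in $\Theta(\Delta+2)$ and each $N_{ik}$ changes by a factor of at most $e^2$. Theorem 4.1 thus bounds the risk by $C(S+T)$ uniformly on $\mathcal B$.

For (i), inequality (3) gives $T\le e^\Delta(K/m)S$, and Theorem 4.2 gives the lower bound.

For (ii), we have $S+T\le2mK^2/(b\,np)$. Cauchy–Schwarz gives $S\ge mK^2/(np)$, so Theorem 4.2 again gives the lower bound.

For (iii), inequality (3) gives $N_{\min}\ge c\,np\,e^{-K\Delta}$ throughout $\Theta(\Delta)$, so Theorem 4.1 applies. For the lower bound, take $\boldsymbol\beta^0=0$, $\theta_l^*=-\Delta$ and $\mathcal I=\{(i,K):i\text{ odd}\}$. For large $C_0$ we have $\delta_x\le2\Delta$, so every $(\theta^*,\boldsymbol\beta^\sigma)$ lies in $\Theta(\Delta)$. Since $N_{iK}\le np\,e^{-K\Delta}$, the right side of (13) is at least $me^{K\Delta}/(384\,np)$. □

*Proof of Theorem 4.4.* In the first instance, $\boldsymbol\beta^*=0$, half of the users have ability $-1$, and half have ability $+1$. Their category probabilities are $\asymp e^{-k}$ and $\asymp e^{-(K-k)}$, respectively. In the second instance, add $\delta\in(0,1]$ to the higher ability and to every $\beta_i^{*(k)}$ with $k>K/2$. Both instances lie in $\Theta(2)$.

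By (1), the change tilts each response law by $e^{-\delta h(k)}$. Here $h(k)=(k-K/2)_+$ for the lower group and $h(k)=(K/2-k)_+$ for the higher group. For each group, $h$ vanishes on the half of the categories that the group favors. Hence $N_{ik}\asymp np\,e^{-\min(k,K-k)}$ in both instances, which gives the stated orders of $N_{\min}$, $S$ and $T$.

Since $h\ge0$, the KL divergence for one response is

$$\delta\,\mathbb Eh+\log\mathbb Ee^{-\delta h}\le\tfrac12\delta^2\,\mathbb Eh^2\le C\delta^2e^{-K/2}.$$

The total divergence is thus at most $CmM\delta^2$. This is at most $1/4$ if $\delta^2=c/(mM)$ with $c$ small. The two item parameters are separated by $\mathrm{Err}=mK\delta^2/4=cK/(4M)$. Le Cam's two-point bound completes the proof. □

### A.7. Additional Proofs

*Proof of Proposition 5.1.* We follow the convexity argument of Shah et al. (2015). Condition on a graph $G$ for which $\mathcal A$ holds. The centered $\boldsymbol\beta^*$ is feasible, and the Hessian of the negative log-likelihood is $\succeq cL$ on the feasible set. The gradient at $\boldsymbol\beta^*$ is $\nabla=\sum_e\zeta_eb_e$. Here $b_e$ is the signed incidence vector of edge $e$, and the $\zeta_e$ are independent, centered and supported in intervals of length one.

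Put $h=\check{\boldsymbol\beta}-\boldsymbol\beta^*$, and invert $L$ on the orthogonal complement of the constants. Optimality gives $c\,h^\top Lh\le|\langle\nabla,h\rangle|$, and hence $h^\top Lh\le C\|L^{-1/2}\nabla\|^2$.

For a unit vector $z$, Hoeffding's inequality gives $\Pr(z^\top L^{-1/2}\nabla\ge s)\le e^{-2s^2}$. Take $s^2=6mK$ and a union bound over a $\frac12$-net of the sphere of size at most $5^{mK}$. Then $\|L^{-1/2}\nabla\|^2\le24mK$ with probability at least $1-e^{-10mK}$. The last inequality of Lemma A.4 now gives $\mathrm{Err}(\check{\boldsymbol\beta},\boldsymbol\beta^*)\le CmK^2/N_{\min}$. □
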